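\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{Minimax Estimation of Sparse Differences between Inverse Spectral Densities of High-dimensional Time Series with Rough Spectra}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference between two inverse spectral density matrices (SDMs) shows which connections separate two classes of time series, and at which frequencies. Available error bounds for this difference are inherited from those for the two SDMs. In this article, we show that the difference can be estimated faster than either SDM, and we find its minimax rate. Suppose that each class supplies $n$ Gaussian series of dimension $p$ and length $T$, that the SDMs are well conditioned and have H\"older smoothness $\alpha$, and that the difference is $s$-sparse and has smoothness $\beta\ge\alpha$. For $6\le s\le\sqrt p$, the minimax Frobenius error at a given frequency is of order
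\[
\sqrt{s}\,\max\left\{\Big(\frac{\log p}{nT}\Big)^{\frac{\beta}{2\beta+1}},\ T^{-\min(2\alpha,\beta)},\ \Big(\frac{s\log p}{n^2T^2}\Big)^{\frac{2\alpha\beta}{4\alpha\beta+2\alpha+\beta}}\right\}
\]
whenever this quantity is below a small multiple of $1/\log p$. Each of the three terms can dominate. A convex program attains the rate without an irrepresentability condition, and it yields guarantees for support recovery and frequency screening. All bounds hold under the exact law of the observed series.
\end{abstract}

\section{Introduction}\label{intro}

Consider two classes of real, centered, stationary Gaussian time series of dimension $p\ge2$. The training sample consists of $n\ge1$ series of length $T$ from each class, all independent, and we put $N=nT$. The spectral density matrix (SDM) $S_l$ of class $l\in\{1,2\}$ is related to the autocovariances by
\[
\Sigma_l(u)=\E[X(t+u)X(t)^\top]=\int_0^1S_l(\omega)e^{2\pi\ii u\omega}\,d\omega .
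\]
We wish to estimate
\begin{equation}\label{Ddef}
D(\omega)=S_2(\omega)^{-1}-S_1(\omega)^{-1}.
\end{equation}
The entries of $D(\omega)$ record how conditional dependence at frequency $\omega$ changes between the classes, for instance between two states of the brain. Moreover, the Whittle discriminant depends on a new series only through the quadratic forms of $D(\omega)$ in its Fourier coefficients. Among the Fourier frequencies $\Omega_T=\{j/T:1\le j\le\lfloor T/2\rfloor-1\}$, it therefore uses only
\[
\Omega_T^D=\{\omega\in\Omega_T:D(\omega)\ne0\}.
\]
We assume that $D(\omega)$ has at most $s$ nonzero entries. The SDMs and their inverses may be dense.

This model was proposed by \citet{roy}, who inserted smoothed periodograms into the penalized D-trace loss of \citet{yuan}. Their Theorem 1 assumes an irrepresentability condition, and its assumptions force $s^4\log p\lesssim n$. It bounds the Frobenius error by $\sqrt{s\log p/n}$ times a factor that grows at least as fast as $s^2$. This bound does not improve when the series become longer. \citet{hell24} removed irrepresentability and obtained the rate $sT^{-1/3}$ for one series per class, under geometrically decaying and possibly non-Gaussian dependence. \citet{hell26} developed inference for single entries. In the estimation bounds of these two papers, the errors of the two spectral estimates enter at first order. \citet{tugnait} links the D-trace losses at different frequencies through group penalties. For independent vectors, \citet{caizhang} obtained the rate $\sqrt{s\log p/n}$ when $\|D\|_\rF$ is bounded, and \citet{zmk} gave matching minimax bounds. We know of no earlier minimax result for \eqref{Ddef}.

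Our starting point is that two classes may share rough spectral features, just as they may share a dense network. Then $D$ is smoother than $S_1$ and $S_2$. To exploit this, we use the identity
\begin{equation}\label{ident}
S_1(\omega)D(\omega)S_2(\omega)=S_1(\omega)-S_2(\omega).
\end{equation}
We insert lightly smoothed spectral estimates into \eqref{ident}, and then average the resulting equation over a wider band of frequencies. With suitable weights, each of the two smoothing biases integrates to zero, and only terms of second order remain. This use of two scales is known from the estimation of variance functions and treatment effects \citep{wang,robins,shen,kennedy}. In particular, the exponent $2\alpha$ in our rate occurs in \citet{wang} for a fixed design, and the exponent $2\alpha\beta/(4\alpha\beta+2\alpha+\beta)$ corresponds to the rate of \citet{shen} for a random design. Here both occur in one model, and the second is activated by the growth of $s$.

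\vspace{0.4cm}
\noindent\textbf{Our contribution}: We construct an estimator of $D$ and prove that its rate is optimal.
\begin{itemize}
\item \textit{Sharper dependence on sparsity}: With no pooling of frequencies, the stochastic error is $\sqrt{s\log(pT)/n}$ under $s\log(pT)\lesssim n$. Irrepresentability is not needed, and the bias due to finite $T$ is bounded explicitly.
\item \textit{A rate governed by the difference}: With pooling, the roughness of the SDMs enters only at second order. For one series per class and bounded $s$, smoothness $\alpha\ge1/4$ of the SDMs gives the rate $(\log p/T)^{\beta/(2\beta+1)}$, however large the smoothness $\beta$ of $D$ is.
\item \textit{Matching lower bounds}: All three terms of the rate are necessary, including their logarithmic factors. One of them persists even as $n\to\infty$.
\item \textit{Screening without false selections}: Thresholding retains every frequency at which $D$ is sufficiently large, and no frequency at which it vanishes.
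\end{itemize}
Section \ref{method} defines the estimator, and Section \ref{theory} states the results. Section \ref{examples} illustrates the three regimes, and Section \ref{remarks} lists the questions that remain. The proofs are in Appendix \ref{appendix}.

\section{Methodology}\label{method}

{\it Notations and definitions:} Frequencies belong to $\mathbb{R}/\mathbb{Z}$, on which $|x|$ is the distance to zero. Integrals without limits are over one period. For a complex matrix $U$, the operator and Frobenius norms are $\|U\|$ and $\|U\|_\rF$, and $\langle U,V\rangle=\operatorname{tr}(U^*V)$. The symbols $\|U\|_1$, $\|U\|_\infty$ and $\|U\|_0$ denote the sum of the moduli of the entries, their maximum, and the number of nonzero entries. The entrywise norms and the inner product extend to arrays $\bU=(U_0,\dots,U_r)$. For a periodic matrix function $F$, a number $\gamma>0$ and $m=\lceil\gamma\rceil-1$, the H\"older norm is
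\[
\|F\|_{(\gamma)}=\sum_{a=0}^m\sup_\omega\|F^{(a)}(\omega)\|+\sup_{\omega\ne\omega'}\frac{\|F^{(m)}(\omega)-F^{(m)}(\omega')\|}{|\omega-\omega'|^{\gamma-m}} .
\]
Positive constants $c,C,c_1,C_1,\dots$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $\alpha,\beta,M$ of Section \ref{theory}. Unnumbered constants may change between lines.

\subsection{Estimation of the difference matrices}

The estimator uses a lag cutoff $B\le T/4$, an inverse bandwidth $J\le B$ and a tolerance $\tau>0$. Here $B$ and $J$ are positive integers. Let $X_{l1},\dots,X_{ln}$ be the series of class $l$. For $u\ge0$ put
\[
\hat\Sigma_l(u)=\frac1{n(T-u)}\sum_{i=1}^n\sum_{t=1}^{T-u}X_{li}(t+u)X_{li}(t)^\top,\qquad \hat\Sigma_l(-u)=\hat\Sigma_l(u)^\top .
\]
We combine these unbiased estimates with the flat-top window of \citet{politis}:
\[
\hat S_l(\omega)=\sum_{|u|<2B}w_u\hat\Sigma_l(u)e^{-2\pi\ii u\omega},\qquad w_u=\min\{1,\,2-|u|/B\}.
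\]

Next, let $r=\lceil\beta\rceil-1$ and $\nu=r+2$, and define
\[
K(x)=\kappa_J\Big(\frac{\sin\pi Jx}{\sin\pi x}\Big)^{2\nu},\qquad z(x)=J\sin2\pi x,\qquad \phi_a(x)=K(x)z(x)^a,
\]
where $\kappa_J$ makes $\int K=1$. At a target frequency $\omega_0$ we approximate $D(\omega_0+x)$ by $\sum_{b=0}^rz(x)^bU_b$. Integrating the empirical version of \eqref{ident} against $\phi_0,\dots,\phi_r$ gives the array $\hat\Psi(\bU)$ with components
\[
\hat\Psi_a(\bU)=\sum_{b=0}^r\int\phi_{a+b}(\omega-\omega_0)\hat S_1(\omega)U_b\hat S_2(\omega)\,d\omega-\int\phi_a(\omega-\omega_0)\{\hat S_1(\omega)-\hat S_2(\omega)\}\,d\omega .
\]
The estimator is
\begin{equation}\label{est}
\hat\bU\in\arg\min\{\|\bU\|_1:\|\hat\Psi(\bU)\|_\infty\le\tau\},\qquad \hat D(\omega_0)=\tfrac12(\hat U_0+\hat U_0^*),
\end{equation}
with $\hat D(\omega_0)=0$ if the constraint is infeasible. This is a Dantzig selector \citep{candes}, a device introduced for differential networks by \citet{zhao}. All integrands are trigonometric polynomials, so the integrals are finite sums, and \eqref{est} is a second-order cone program of polynomial size. It is convex even if the $\hat S_l$ are indefinite.

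\subsection{Screening of entries and Fourier frequencies}

For a threshold $\varepsilon>0$, we estimate the support of $D(\omega)$ and the set $\Omega_T^D$ by
\begin{equation}\label{screen}
\hat{\mathcal S}(\omega)=\{(i,j):|\hat D_{ij}(\omega)|>\varepsilon\},\qquad
\hat\Omega_T^D=\{\omega\in\Omega_T:\|\hat D(\omega)\|_\rF>\varepsilon\}.
\end{equation}

\section{Theoretical properties}\label{theory}

Fix $0<\alpha\le\beta$ and $M\ge3$, and let $1\le s\le p^2$ be an integer. We denote by $\mathcal P$ the set of pairs of SDMs that satisfy the following assumptions.
\begin{enumerate}
\item[A1.] For $l=1,2$, we have $\|S_l\|_{(\alpha)}\le M$, and $S_l(\omega)\succeq M^{-1}I$ for all $\omega$.
\item[A2.] We have $\|D\|_{(\beta)}\le M$, and $\|D(\omega)\|_0\le s$ for all $\omega$.
\end{enumerate}
The exponent $\alpha$ may be arbitrarily small, so the autocovariances need not be summable. Assumption A1 already gives $\|D\|_{(\alpha)}\le C$. Thus, after enlarging $M$, the choice $\beta=\alpha$ asks nothing of $D$ except sparsity. The support of $D(\omega)$ may change with $\omega$, and $\|D(\omega)\|_\rF$ may diverge.

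\subsection{Consistent estimation of $D$}

Let $\Omega$ be a finite nonempty set of frequencies, such as $\Omega_T$. For $0<\delta\le1/2$, put $L=\log(p|\Omega|/\delta)$ and
\[
\lambda(J,B)=J^{-\beta}+B^{-2\alpha}+\sqrt{\frac{JL}{N}}+\frac{\sqrt{sJBL}}{N}+\frac{JBL^2}{N^2}.
\]

\begin{theorem}\label{thm1}
There are constants $c_1,C_0,C_1,C_2$ with the following property. Suppose that A1 and A2 hold and that
\begin{equation}\label{cond}
C_0J\le B\le T/4,\qquad sL\sqrt{JB}\le c_1N,\qquad \tau\ge C_1\lambda(J,B).
\end{equation}
Put $\varepsilon=C_2\sqrt s\,\tau$. With probability at least $1-\delta$, for all $\omega\in\Omega$,
\begin{enumerate}
\item $\|\hat D(\omega)-D(\omega)\|_\infty\le\|\hat D(\omega)-D(\omega)\|_\rF\le\varepsilon$, and
\item $\{(i,j):|D_{ij}(\omega)|>2\varepsilon\}\subseteq\hat{\mathcal S}(\omega)\subseteq\{(i,j):D_{ij}(\omega)\ne0\}$.
\end{enumerate}
\end{theorem}

To compare this with Theorem 1 of \citet{roy}, let $T$ exceed a constant and take $J\asymp B\asymp T$. The sample size condition becomes $sL\le cn$, and the smallest admissible $\tau$ gives
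\begin{equation}\label{nopool}
\varepsilon\asymp\sqrt{sL/n}+\sqrt s\,T^{-\min(2\alpha,\beta)}.
\end{equation}
The first term is smaller than their Frobenius bound by a factor of order at least $s^2$ when $L\asymp\log p$. Their proof applies a theorem for independent Gaussian vectors to the spectral estimates, and so has no counterpart of the second term. The next theorem shows that this term cannot be removed. The two sets of assumptions are not nested: we require H\"older regularity and a lower bound on eigenvalues, while they require irrepresentability and bounded row sums.

\subsection{The minimax rate}

Pooling frequencies improves on \eqref{nopool}. Define
\begin{equation}\label{rate}
\lambda_*(L)=\max\left\{\Big(\frac LN\Big)^{\frac{\beta}{2\beta+1}},\ T^{-\min(2\alpha,\beta)},\ \Big(\frac{sL}{N^2}\Big)^{\frac{2\alpha\beta}{4\alpha\beta+2\alpha+\beta}}\right\}.
\end{equation}
The upper bound uses one more assumption, in which $c_2$ is a sufficiently small constant.
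\begin{enumerate}
\item[A3.] If $\beta\le2\alpha$, then $s\lambda_*(L)^2\le c_2$. If $\beta>2\alpha$, then $(s+L)L\,\lambda_*(L)^2\le c_2$.
\end{enumerate}
In both cases A3 holds as soon as $\sqrt s\,\lambda_*(L)\le c/L$.

\begin{theorem}\label{thm2}
\begin{enumerate}
\item Under A1--A3, there is a choice of
\[
J\asymp\lambda_*(L)^{-1/\beta},\qquad B\asymp\lambda_*(L)^{-1/\min(2\alpha,\beta)},\qquad\tau\asymp\lambda_*(L)
\]
that satisfies \eqref{cond}. For this choice,
\[
\sup_{\mathcal P}\ \mathrm P\Big[\max_{\omega\in\Omega}\|\hat D(\omega)-D(\omega)\|_\rF>C\sqrt s\,\lambda_*(L)\Big]\le\delta .
\]
\item Suppose that $6\le s\le\sqrt p$ and $s\lambda_*(\log p)^2\le1$. For every frequency $\omega_0$ and every estimator $\check D$ based on the training sample,
\[
\sup_{\mathcal P}\ \mathrm P\Big[\|\check D-D(\omega_0)\|_\rF\ge c\sqrt s\,\lambda_*(\log p)\Big]\ge\frac14 .
\]
\end{enumerate}
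\end{theorem}

With $\Omega=\{\omega_0\}$ and $\delta=1/p$, the two parts give the minimax rate $\sqrt s\,\lambda_*(\log p)$. If $T$ is bounded by a fixed power of $p$, this is also the minimax rate for the largest error over $\Omega_T$.

The first term in \eqref{rate} is the usual rate for a sparse $\beta$-smooth function, and it is necessary even if $S_1$ is known. The second arises because no sample carries information on lags of size $T$ or more. The third arises because rough, dense cross-spectra can mask a change. It can exceed the other two only if $s>n$. Indeed, the larger of the first two terms, say $\mu$, satisfies $\mu^{2+1/\beta}\ge L/N$ and $\mu^{1/(2\alpha)}\ge1/T$, so that $\mu^{2+1/\beta+1/(2\alpha)}\ge nL/N^2$.

\subsection{Consistent screening of frequencies}

\begin{theorem}\label{thm3}
Under the conditions of Theorem \ref{thm1} with $\Omega=\Omega_T$,
\[
\mathrm P\Big[\{\omega\in\Omega_T:\|D(\omega)\|_\rF>2\varepsilon\}\subseteq\hat\Omega_T^D\subseteq\Omega_T^D\Big]\ge1-\delta .
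\]
\end{theorem}

In particular, $\hat\Omega_T^D=\Omega_T^D$ with this probability if $\|D(\omega)\|_\rF>2\varepsilon$ throughout $\Omega^D_T$. Theorem 2 of \citet{roy} gives the inclusion $\Omega_T^D\subseteq\hat\Omega_T^D$ for their procedure. It assumes a lower bound on every nonzero entry and an upper bound on ratios of signal strengths. Neither is used here.

\section{Examples}\label{examples}

Table \ref{tab} evaluates \eqref{rate} with $p=T^2$, ignoring logarithmic factors. Assumption A3 holds in every row for large $T$. The last column gives $\max\{N^{-\alpha/(2\alpha+1)},T^{-\alpha}\}$, the usual accuracy for one entry of an $\alpha$-smooth SDM. A first-order analysis passes this accuracy on to $D$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{The minimax rate per nonzero entry in four examples.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Ex & $(\alpha,\beta)$ & $n$ & $s$ & Leading term in \eqref{rate} & $\lambda_*$ & Accuracy for an SDM\\
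\hline
1 & $(2,2)$ & $1$ & bounded & first & $T^{-2/5}$ & $T^{-2/5}$\\
2 & $(1/4,2)$ & $1$ & bounded & first & $T^{-2/5}$ & $T^{-1/6}$\\
3 & $(1/4,2)$ & $T$ & bounded & second & $T^{-1/2}$ & $T^{-1/4}$\\
4 & $(1/4,2)$ & $1$ & $T^{1/2}$ & third & $T^{-1/3}$ & $T^{-1/6}$\\
\hline
\end{tabular}
\end{table}

With the smoothness and sample size of Example 1, the Frobenius rate for any $s$ allowed by A3 is $\sqrt s(\log p/T)^{2/5}$. This may be compared with the rate $sT^{-1/3}$ of \citet{hell24}, whose dependence assumptions are different. Example 2 shows that the exponent $2/5$ survives when the SDMs are very rough. In Example 4 the minimax error $\sqrt s\,\lambda_*=T^{-1/12}$ tends to zero, although $\sqrt s$ times the accuracy for an SDM diverges.

\section{Concluding remarks}\label{remarks}

We have determined the minimax Frobenius rate for a sparse difference of inverse SDMs of Gaussian series. Several questions remain. The tuning parameters depend on $\alpha,\beta,s$ and $M$, and we have not constructed an adaptive version. When $\beta>2\alpha$, assumption A3 leaves out a logarithmic margin at the boundary of consistency. The entrywise and screening guarantees are deduced from the Frobenius bound, and we do not claim that they are optimal. Finally, we have not studied non-Gaussian series or the misclassification probability of the resulting Whittle rule.

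\newpage
\appendix
\section{Appendix}\label{appendix}

\subsection{Notations and cited results}

We write $\|Z\|_{L_q}=(\E|Z|^q)^{1/q}$, $\bar S_l=\E\hat S_l$ and $\Delta_l=\hat S_l-\bar S_l$. When $\phi_a$ multiplies a function of $\omega$, its argument is $\omega-\omega_0$. For a matrix function $F$, let $\cT(F)$ be the block Toeplitz matrix with blocks $\int F(\omega)e^{2\pi\ii(t-t')\omega}d\omega$, $1\le t,t'\le T$. A series with SDM $S$ has covariance matrix $\cT(S)$. The map $\cT$ preserves the positive semidefinite order, and Parseval's identity gives
\begin{equation}\label{toep}
\|\cT(F)\|\le\sup\|F\|,\qquad\|\cT(F)\|_\rF^2\le T\int\|F\|_\rF^2 .
\end{equation}
We use three published results.
\begin{enumerate}
\item[R1.] \emph{Jackson's theorem} \citep[Chapter 7]{devore}. If $\|F\|_{(\alpha)}\le M$ and $m\ge1$, there is a trigonometric polynomial $Q$ of degree at most $m$ with $\sup\|F-Q\|\le Cm^{-\alpha}$. The approximation is linear in $F$, so the matrix statement follows from the scalar one applied to $u^*Fv$ for unit vectors $u,v$.

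\item[R2.] \emph{Moments of Gaussian chaos} \citep{latala,lehec}. Let $a=(a_{i_1\dots i_m})$ be an array. For a partition $\pi$ of $\{1,\dots,m\}$, group the indices according to the blocks of $\pi$, and let $\|a\|_\pi$ be the norm of the resulting $|\pi|$-linear form on Euclidean spaces. For independent standard Gaussian vectors $g^{(1)},\dots,g^{(m)}$ and $q\ge2$,
\[
\Big\|\sum a_{i_1\dots i_m}g^{(1)}_{i_1}\cdots g^{(m)}_{i_m}\Big\|_{L_q}\le C(m)\sum_\pi q^{|\pi|/2}\|a\|_\pi .
\]
Taking real and imaginary parts extends this to complex arrays, with norms computed on complex spaces. Refining $\pi$ does not increase $\|a\|_\pi$. Applying a linear map to one index multiplies $\|a\|_\pi$ by at most the norm of that map.

\item[R3.] \emph{Concentration on unitary groups} \citep[Theorem 15 and the proof of Corollary 17]{meckes}. Let $f$ be a real function of finitely many independent Haar unitary matrices of order $m$. If $f$ is $\Lambda$-Lipschitz for the metric $(\sum_b\|U_b-U_b'\|_\rF^2)^{1/2}$, then $\log\E e^{f-\E f}\le3\Lambda^2/m$.
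\end{enumerate}

\subsection{Proofs and Mathematical Details}

In Lemmas \ref{kernels}--\ref{fluct} we assume A1, A2 and $C_0J\le B\le T/4$, where $C_0\ge4\nu$ is a sufficiently large integer. Define the real, even functions
\[
w(x)=\sum_{|u|<2B}w_ue^{-2\pi\ii ux},\qquad k(x)=\sum_{|u|<2B}w_u\frac{T}{T-|u|}e^{-2\pi\ii ux}.
\]

\begin{lemma}\label{kernels}
\begin{enumerate}
\item For $0\le a\le2r$, the function $\phi_a$ is a trigonometric polynomial of degree at most $B/2$, and $|\phi_a(x)|\le CJ(1+J|x|)^{a-2\nu}$. In particular, $\int|\phi_a|\le C$, $\sup|\phi_a|\le CJ$ and $\int\phi_a^2\le CJ$.
\item For every array $\bU$, we have $\int K\,\|\sum_az^aU_a\|_\rF^2\ge c\|\bU\|_\rF^2$.
\item The Fourier coefficients of $k$ lie in $[0,2]$. Moreover, $\int k^2\le16B$ and $\int|k|+\int|w|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The modulus of $\sin\pi Jx/\sin\pi x$ is at most $\min\{J,1/(2|x|)\}$, and it is at least $2J/\pi$ for $|x|\le1/(2J)$. Hence $\kappa_J\asymp J^{1-2\nu}$, $K(x)\le CJ(1+J|x|)^{-2\nu}$, and $K(x)\ge cJ$ for $|x|\le1/(2J)$. Also $|z(x)|\le2\pi J|x|$, and $\phi_a$ has degree at most $\nu(J-1)+2r\le2\nu J\le B/2$. This proves part 1.

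On $[-1/(4J),1/(4J)]$ the function $z$ is increasing, its derivative is at most $2\pi J$, and its range contains $[-1,1]$. The integral in part 2 is therefore at least $c\int_{-1}^1\|\sum_at^aU_a\|_\rF^2\,dt$. Part 2 follows entry by entry from the linear independence of $1,t,\dots,t^r$.

The function $k$ has fewer than $4B$ nonzero coefficients. They lie in $[0,2]$, and consecutive coefficients differ by at most $3/B$. Thus $\int k^2\le16B$ and $\int|1-e^{-2\pi\ii x}|^2k(x)^2dx\le C/B$. Since $|1-e^{-2\pi\ii x}|\ge4|x|$,
\[
\Big(\int|k|\Big)^2\le\int(1+B|x|)^2k(x)^2dx\int(1+B|x|)^{-2}dx\le C .
\]
The same argument applies to $w$.
\end{proof}

\begin{lemma}\label{taylor}
For each $\omega_0$ there is an array $\bU^\circ$ with $U_0^\circ=D(\omega_0)$, $\|U_a^\circ\|\le C$ and $\|U_a^\circ\|_0\le s$ for all $a$, such that
\[
\Big\|D(\omega_0+x)-\sum_{a=0}^rz(x)^aU_a^\circ\Big\|\le C|x|^\beta\quad\text{for all }x .
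\]
\end{lemma}

\begin{proof}
Let $P_0,\dots,P_r$ be the Taylor coefficients at zero of $y\mapsto D(\omega_0+\arcsin(y)/(2\pi))$, and put $U_a^\circ=J^{-a}P_a$. Assumption A2 gives $\|P_a\|\le C$. The displayed bound follows from Taylor's theorem when $|x|\le1/8$, and from the boundedness of both terms otherwise.

If the $(i,j)$ entry of some $P_a$ is nonzero, then $D_{ij}(\omega_0+x)\ne0$ for all sufficiently small $x\ne0$. There are finitely many entries, so one $x$ works for all such $(i,j)$. By A2 there are at most $s$ of them.
\end{proof}

Write $\hat\Psi(\bU)=\hat\Gamma\bU+\hat\Psi(0)$, where $\hat\Gamma$ is linear, and let $\bar\Gamma=\E\hat\Gamma$. The two classes are independent, so $(\bar\Gamma\bU)_a=\sum_b\int\phi_{a+b}\bar S_1U_b\bar S_2$.

\begin{lemma}\label{bias}
We have $\sup\|\bar S_l\|\le2M$ and $\|\E\hat\Psi(\bU^\circ)\|_\infty\le C(J^{-\beta}+B^{-2\alpha})$. There is a constant $c_3$ such that $\langle\bU,\bar\Gamma\bU\rangle\ge c_3\|\bU\|_\rF^2$ for all $\bU$.
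\end{lemma}

\begin{proof}
By R1, choose $Q_l$ of degree at most $B/2$ with $\sup\|S_l-Q_l\|\le CB^{-\alpha}$. We have $\bar S_l=w*S_l$ and $Q_l=w*Q_l$. Put $R_l=S_l-\bar S_l$. Since $\int|w|\le C$,
\[
\sup\|\bar S_l-Q_l\|+\sup\|R_l\|\le CB^{-\alpha}.
\]
For large $C_0$, the Hermitian matrices $\bar S_l(\omega)$ thus have eigenvalues in $[1/(2M),2M]$. With $U(x)=\sum_az(x)^aU_a$, we get
\[
\langle\bU,\bar\Gamma\bU\rangle=\int K(x)\,\|\bar S_1(\omega_0+x)^{1/2}U(x)\bar S_2(\omega_0+x)^{1/2}\|_\rF^2\,dx\ge c_3\|\bU\|_\rF^2
\]
by Lemma \ref{kernels}.

The Fourier coefficients of $R_l$ vanish at all lags $|u|\le B$. For $a\le2r$, the functions $\phi_a$, $\phi_aQ_1$ and $\phi_aQ_2$ have degree at most $B$. Hence, for every constant matrix $U$,
\[
\int\phi_aR_l=0,\qquad\int\phi_aR_1UQ_2=0,\qquad\int\phi_aQ_1UR_2=0 .
\]
It follows that
\[
\int\phi_a(S_1US_2-\bar S_1U\bar S_2)=\int\phi_a\{R_1U(S_2-Q_2)+(\bar S_1-Q_1)UR_2\},
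\]
which has operator norm at most $CB^{-2\alpha}\|U\|$. Replacing $\bar S_l$ by $S_l$ in $\E\hat\Psi_a(\bU^\circ)$ therefore costs at most $CB^{-2\alpha}$. By \eqref{ident}, the expression after this replacement is
\[
\int\phi_a(x)S_1(\omega_0+x)\Big\{\sum_bz(x)^bU_b^\circ-D(\omega_0+x)\Big\}S_2(\omega_0+x)\,dx .
\]
Its operator norm is at most $C\int|\phi_a(x)||x|^\beta dx\le CJ^{-\beta}$, because $a+\beta-2\nu\le-3$ for $a\le r$. Finally, the operator norm bounds every entry.
\end{proof}

\begin{lemma}\label{fluct}
Let $\phi=\phi_a$ with $a\le2r$, and let $q\ge2$ satisfy $q\sqrt{JB}\le N$. For deterministic matrices $U,V$ with $\|V\|_\rF\le1$,
\begin{align*}
\Big\|\int\phi\,\langle V,\Delta_l\rangle\Big\|_{L_q}&\le C\sqrt{\frac{qJ}N},\\
\Big\|\int\phi\,\langle V,\hat S_1U\hat S_2-\bar S_1U\bar S_2\rangle\Big\|_{L_q}&\le C\|U\|\Big(\sqrt{\frac{qJ}N}+\frac{q^2JB}{N^2}\Big)+C\|U\|_\rF\frac{\sqrt{qJB}}N .
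\end{align*}
\end{lemma}

\begin{proof}
Note that $qJ\le N$, since $J\le B$.

\emph{Step 1: representation.} For each series $X$ of class 1 and each $\theta\in\{m/(2T):1\le m\le2T\}$, form the vector $(2T)^{-1/2}\sum_tX(t)e^{-2\pi\ii t\theta}$. List these vectors as $x_1,\dots,x_{2N}$ and their frequencies as $\theta_1,\dots,\theta_{2N}$. Define $y_1,\dots,y_{2N}$ from class 2 in the same way. The average over this grid integrates trigonometric polynomials of degree less than $2T$ exactly. Consequently,
\[
\hat S_1(\omega)=\frac1N\sum_jk(\omega-\theta_j)x_jx_j^*,\qquad\hat S_2(\omega)=\frac1N\sum_jk(\omega-\theta_j)y_jy_j^* .
\]
The map from the data to the stacked vector $x$ is an isometry. By \eqref{toep}, $x=\Xi g$ for a real standard Gaussian vector $g$ and a complex matrix $\Xi$ with $\|\Xi\|\le\sqrt M$. The same holds for $y$. The operator $(\mathcal Kf)_j=\int k(\omega-\theta_j)f(\omega)d\omega$ satisfies
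\begin{equation}\label{Knorm}
\sum_j|(\mathcal Kf)_j|^2=2N\int|k*f|^2\le8N\int|f|^2 .
\end{equation}

We also need Gaussian decoupling. Let $\mathcal B$ be a bilinear form and $g'$ an independent copy of $g$. Jensen's inequality, followed by the rotation $(g,g')\mapsto(g+g',g-g')/\sqrt2$, gives
\begin{equation}\label{dec}
\|\mathcal B(g,g)-\E\mathcal B(g,g)\|_{L_q}\le\|\mathcal B(g,g)-\mathcal B(g',g')\|_{L_q}\le2\|\mathcal B(g,g')\|_{L_q}.
\end{equation}

\emph{Step 2: linear terms.} For a deterministic matrix function $F$, we have $\int\langle F,\hat S_1\rangle=N^{-1}x^*Ax$. Here $A$ is block diagonal, with blocks $\int k(\omega-\theta_j)F(\omega)^*d\omega$. Lemma \ref{kernels} and \eqref{Knorm} give $\|A\|\le C\sup\|F\|$ and $\|A\|_\rF^2\le8N\int\|F\|_\rF^2$. By \eqref{dec} and R2 with $m=2$, for either class,
\[
\Big\|\int\langle F,\Delta_l\rangle\Big\|_{L_q}\le C\Big(\frac qN\int\|F\|_\rF^2\Big)^{1/2}+\frac{Cq}N\sup\|F\| .
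\]
The choice $F=\phi V$ proves the first claim. For the second, expand
\[
\hat S_1U\hat S_2-\bar S_1U\bar S_2=\Delta_1U\bar S_2+\bar S_1U\Delta_2+\Delta_1U\Delta_2 .
\]
The choices $F=\phi V\bar S_2U^*$ and $F=\phi U^*\bar S_1V$ show that the first two terms contribute at most $C\|U\|\sqrt{qJ/N}$.

\emph{Step 3: the product term.} Let $H$ be the real symmetric matrix with entries
\[
H_{jj'}=\int\phi(\omega-\omega_0)k(\omega-\theta_j)k(\omega-\theta_{j'})\,d\omega,
\]
and let $h$ be the largest Euclidean norm of its rows. We have $H=\mathcal K\phi\mathcal K^*$, where $\phi$ acts by multiplication, and row $j$ equals $\mathcal K\{\phi\,k(\cdot-\theta_j)\}$. Also $\sum_jk(\omega-\theta_j)^2=2N\int k^2$. Lemma \ref{kernels} and \eqref{Knorm} now give
\begin{equation}\label{Hnorm}
\|H\|_\infty\le CJB,\qquad\|H\|\le CNJ,\qquad h\le CJ\sqrt{NB},\qquad\|H\|_\rF\le CN\sqrt{JB}.
\end{equation}

Apply \eqref{dec} conditionally, first to class 1 and then to class 2. With independent copies $x',y'$ of $x,y$, this yields
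\[
\Big\|\int\phi\,\langle V,\Delta_1U\Delta_2\rangle\Big\|_{L_q}\le\frac4{N^2}\Big\|\sum_{j,j'}H_{jj'}\,(x_j^*Uy_{j'})\,\big((y'_{j'})^*V^*x'_j\big)\Big\|_{L_q}.
\]
Number the arguments $\bar x,y,x',\bar y'$ of this four-linear form as $1,2,3,4$. Each is the image of its own standard Gaussian vector under a map of norm at most $\sqrt M$. To apply R2, it thus suffices to bound the partition norms of the coefficient array.

This array is a tensor product of three factors. The matrix $U$ links arguments 1 and 2, and $V$ links 3 and 4. The third factor carries $H_{jj'}$, where arguments 1 and 3 share $j$, and arguments 2 and 4 share $j'$. The norm for the partition with one block is $\|H\|_\rF\|U\|_\rF\|V\|_\rF$. For two blocks, it is the operator norm of a Kronecker product, with the following values:
\[
\begin{array}{ll}
\{1\}\{234\}\text{ and }\{2\}\{134\}:&h\,\|U\|\,\|V\|_\rF,\\[2pt]
\{3\}\{124\}\text{ and }\{4\}\{123\}:&h\,\|U\|_\rF\|V\|,\\[2pt]
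\{12\}\{34\}:&\|H\|_\infty\|U\|_\rF\|V\|_\rF,\\[2pt]
\{13\}\{24\}:&\|H\|\,\|U\|\,\|V\|,\\[2pt]
\{14\}\{23\}:&\|H\|_\infty\|U\|\,\|V\| .
\end{array}
\]
A partition with three blocks refines $\{1\}\{234\}$, $\{2\}\{134\}$ or $\{12\}\{34\}$. The partition with four blocks refines $\{14\}\{23\}$. By R2 and \eqref{Hnorm}, the product term has $L_q$ norm at most
\[
C\|U\|_\rF\frac{\sqrt{qJB}}N\Big(1+\sqrt{\frac{qJ}N}+\frac{q\sqrt{JB}}N\Big)
+C\|U\|\Big(\frac{qJ}N+\sqrt{\frac{qJ}N}\,\frac{q\sqrt{JB}}N+\frac{q^2JB}{N^2}\Big).
\]
The inequalities $qJ\le q\sqrt{JB}\le N$ finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
We use Markov's inequality in the form $\mathrm P[|Z|>e\|Z\|_{L_q}]\le e^{-q}$.

\emph{Feasibility.} Lemma \ref{taylor} gives $\|U_b^\circ\|\le C$ and $\|U_b^\circ\|_\rF\le C\sqrt s$. Apply Lemma \ref{fluct} with $U=U_b^\circ$, with $V$ having a single nonzero entry, and with $q$ a large multiple of $L$. Take a union bound over all entries and all $\omega_0\in\Omega$, and add the bias from Lemma \ref{bias}. With probability at least $1-\delta/2$,
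\begin{equation}\label{feas}
\|\hat\Psi(\bU^\circ)\|_\infty\le C_1\lambda(J,B)\le\tau\quad\text{for every }\omega_0\in\Omega .
\end{equation}

\emph{Curvature on sparse arrays.} Put $s'=(r+1)s$. For each support of size $s'$, choose a $1/4$-net of the unit sphere of arrays with that support, of cardinality at most $9^{2s'}$. The total number of pairs of net points is at most $\exp(Cs\log p)$. Let $q$ be a large multiple of $sL$, and put $\xi=q\sqrt{JB}/N$. By \eqref{cond}, $\xi$ is as small as we wish if $c_1$ is small. For unit arrays $\bU,\bV$, Lemma \ref{fluct} gives
\[
\|\langle\bV,(\hat\Gamma-\bar\Gamma)\bU\rangle\|_{L_q}\le C\sqrt\xi .
\]
On each pair of supports, the supremum of this form over the unit spheres is at most twice its maximum over the nets. Hence, with probability at least $1-\delta/2$, for every $\omega_0\in\Omega$,
\begin{equation}\label{rip}
|\langle\bV,(\hat\Gamma-\bar\Gamma)\bU\rangle|\le\frac{c_3}{18}\|\bU\|_\rF\|\bV\|_\rF\quad\text{whenever }\|\bU\|_0,\|\bV\|_0\le s' .
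\end{equation}

\emph{The error bound.} Suppose that \eqref{feas} and \eqref{rip} hold, and let $\bW=\hat\bU-\bU^\circ$. Since $\|\hat\bU\|_1\le\|\bU^\circ\|_1$, at least half of $\|\bW\|_1$ comes from the support of $\bU^\circ$. Thus $\|\bW\|_1\le2\sqrt{s'}\|\bW\|_\rF$. Following \citet{candes}, order the entries of $\bW$ by decreasing modulus and split them into consecutive groups $\bW^{(1)},\bW^{(2)},\dots$ of size $s'$. Then $\|\bW^{(m+1)}\|_\rF\le\|\bW^{(m)}\|_1/\sqrt{s'}$, so
\[
\sum_m\|\bW^{(m)}\|_\rF\le\|\bW\|_\rF+\|\bW\|_1/\sqrt{s'}\le3\|\bW\|_\rF .
\]
By \eqref{rip}, $|\langle\bW,(\hat\Gamma-\bar\Gamma)\bW\rangle|\le c_3\|\bW\|_\rF^2/2$. Both $\hat\bU$ and $\bU^\circ$ are feasible, so $\|\hat\Gamma\bW\|_\infty\le2\tau$. Lemma \ref{bias} now gives
\[
\frac{c_3}2\|\bW\|_\rF^2\le|\langle\bW,\hat\Gamma\bW\rangle|\le2\tau\|\bW\|_1\le4\tau\sqrt{s'}\,\|\bW\|_\rF .
\]
Taking the Hermitian part fixes $D(\omega_0)$ and does not increase the Frobenius norm. Part 1 follows with $C_2=8\sqrt{r+1}/c_3$. Part 2 follows from part 1 and \eqref{screen} by the triangle inequality.
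\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}, part 1}]
Write $\lambda=\lambda_*(L)$ and take
\[
J=\big\lceil\lambda^{-1/\beta}/(8C_0)\big\rceil,\qquad B=\max\big\{C_0J,\ \lceil\lambda^{-1/(2\alpha)}/8\rceil\big\}.
\]
For small $c_2$, the arguments of both ceilings are at least one. Since $\lambda^{-1/\beta}\le T$ and $\lambda^{-1/(2\alpha)}\le T$, we have $B\le T/4$. By \eqref{rate}, $J^{-\beta}+B^{-2\alpha}\le C\lambda$ and $JL/N\le C\lambda^2$.

If $\beta\le2\alpha$, then $B\le CJ$, and therefore
\[
\frac{sL\sqrt{JB}}N\le Cs\lambda^2,\qquad\frac{\sqrt{sJBL}}N\le C\sqrt s\,\lambda^2,\qquad\frac{JBL^2}{N^2}\le C\lambda^4 .
\]
If $\beta>2\alpha$, then $B\le C\lambda^{-1/(2\alpha)}$. The inequality $\lambda^{2+1/\beta+1/(2\alpha)}\ge sL/N^2$ then gives
\[
\frac{sL\sqrt{JB}}N\le C\sqrt{sL}\,\lambda,\qquad\frac{\sqrt{sJBL}}N\le C\lambda,\qquad\frac{JBL^2}{N^2}\le CL\lambda^2 .
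\]
In both cases A3 implies $sL\sqrt{JB}\le c_1N$ and $\lambda(J,B)\le C\lambda$. Theorem \ref{thm1} applies with $\tau$ a sufficiently large multiple of $\lambda$.
\end{proof}

We turn to the lower bound. Suppose that two SDMs $S,S'$ have eigenvalues in $[1/2,3]$. By the formula for the Gaussian Kullback--Leibler divergence and \eqref{toep}, the laws of $n$ independent series satisfy
\begin{equation}\label{kl}
\KL(P_S\,\|\,P_{S'})\le Cn\|\cT(S-S')\|_\rF^2\le CN\int\|S-S'\|_\rF^2 .
\end{equation}

Fix a smooth even function $\psi_0:\mathbb R\to[0,1]$, supported in $[-1/4,1/4]$, with $\psi_0(0)=1$. For real $J\ge1$ put
\[
\psi(\omega)=\psi_0(J|\omega-\omega_0|)+\psi_0(J|\omega+\omega_0|).
\]
This function is smooth and even, $0\le\psi\le2$, $\psi(\omega_0)\ge1$, and its support has measure at most $1/J$. Fix also a smooth even function $\chi$, compactly supported in $(-1,1)$, with $\sum_{b\in\mathbb Z}\chi(x-b)^2=1$. For an integer $B\ge J$ put $\chi_b(\omega)=\chi(2B|\omega|-b)$, $0\le b\le B$. These functions are smooth, periodic and even, and they satisfy $\sum_b\chi_b^2=1$ and $\int\chi_b^2\le2/B$. Those with indices of the same parity have disjoint supports.

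Let $d$ be even, and let $U_0,\dots,U_B$ be unitary matrices of order $d/2$. Their real forms
\[
O_b=\begin{pmatrix}\operatorname{Re}U_b&\operatorname{Im}U_b\\-\operatorname{Im}U_b&\operatorname{Re}U_b\end{pmatrix}
\]
are orthogonal matrices of order $d$. For $\epsilon>0$ define the $d\times2d$ matrix function
\[
G=\sqrt\epsilon\,\psi\,\Big[\ \sum_{b\text{ even}}\chi_bO_b\ ,\ \sum_{b\text{ odd}}\chi_bO_b\ \Big],\qquad\text{so that}\quad GG^\top=\epsilon\psi^2I_d .
\]
With $v_1=1$ and $v_2=2$, define real, even SDMs of order $3d$ by
\begin{equation}\label{hidden}
S_l^{-1}=\begin{pmatrix}(1+v_l\epsilon\psi^2)I_d&-G\\-G^\top&v_l^{-1}I_{2d}+G^\top G\end{pmatrix}.
\end{equation}
The rough function $G$ cancels in the difference, which is
\begin{equation}\label{hiddenD}
D=\diag(\epsilon\psi^2I_d,\,-\tfrac12I_{2d}).
\end{equation}
The next lemma shows that a random $G$ masks the first block of $D$. Hiding a dense regression behind random coefficients is a standard idea in detection problems \citep[see][]{ingster}. The structure above allows us to do so while keeping $D$ sparse and smooth.

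\begin{lemma}\label{mixture}
Let $\bar P$ be the law of the training sample under \eqref{hidden}, averaged over independent Haar matrices $U_0,\dots,U_B$. Let $P_0$ be its law when $S_l=\diag(I_d,v_lI_{2d})$. If $\epsilon$ is below a small absolute constant, then
\[
\KL(\bar P\,\|\,P_0)\le C\Big(\frac{Nd\epsilon^4}J+\frac{N^2\epsilon^2}{JB}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to white marginals.} Put $t_l=v_l\epsilon\psi^2$ and $\gamma_l=v_l/(1+t_l+t_l^2)$. Let $\Pi$ be the projection onto the row space of $G$. In a basis of singular vectors of $G$, the matrix \eqref{hidden} splits into blocks of order at most two. Inverting them gives
\[
S_l=S_l'-\frac{t_l^2}{1+t_l+t_l^2}\diag(I_d,v_l\Pi),\qquad
S_l'=\begin{pmatrix}I_d&\gamma_lG\\\gamma_lG^\top&v_lI_{2d}\end{pmatrix}.
\]
Let $\bar Q$ be the mixture obtained from $S_l'$ in place of $S_l$. Joint convexity of the divergence and \eqref{kl} give $\KL(\bar P\|\bar Q)\le CNd\epsilon^4/J$. The entropy inequality $\E_{\bar P}Z\le\KL(\bar P\|\bar Q)+\log\E_{\bar Q}e^Z$, with $Z=\log(d\bar Q/dP_0)$, yields
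\begin{equation}\label{triangle}
\KL(\bar P\|P_0)\le2\KL(\bar P\|\bar Q)+\log\E_{P_0}(d\bar Q/dP_0)^2 .
\end{equation}

\emph{Step 2: the second moment.} Divide the last $2d$ coordinates of class $l$ by $\sqrt{v_l}$. One series then has covariance $I$ under $P_0$. Under $S_l'$, after reordering, it has covariance
\[
I+\begin{pmatrix}0&F_l\\F_l^\top&0\end{pmatrix},\qquad F_l=\cT(v_l^{-1/2}\gamma_lG).
\]
The matrix $F_l$ is real-linear in $(U_b)$. By \eqref{toep}, on the whole convex set $\{\max_b\|U_b\|\le1\}$ we have
\begin{equation}\label{Fbounds}
\|F_l\|\le C\sqrt\epsilon\le\tfrac12,\qquad\|F_l\|_\rF^2\le CT\epsilon d/J .
\end{equation}
For symmetric $E,E'$ of norm at most $1/2$, the product of the likelihood ratios of $\mathcal N(0,I+E)$ and $\mathcal N(0,I+E')$ to $\mathcal N(0,I)$ has expectation $\det(I-EE')^{-1/2}$ under $\mathcal N(0,I)$. Hence
\[
\E_{P_0}(d\bar Q/dP_0)^2=\E e^f,\qquad f=-n\sum_{l=1}^2\log\det\big(I-F_l(F_l')^\top\big),
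\]
where $F_l'$ is built from an independent copy $(U_b')$. We condition on this copy.

\emph{Step 3: the mean of $f$.} Let $\cT_{lb}=\cT(\sqrt{\epsilon/v_l}\,\gamma_l\psi\chi_b)$, a real symmetric matrix of order $T$. Up to a permutation of coordinates, $F_l(F_l')^\top$ is the real form of
\[
W_l=\sum_{b\equiv b'\ (\mathrm{mod}\ 2)}\cT_{lb}\cT_{lb'}\otimes U_b(U'_{b'})^* .
\]
Thus $\det(I-F_l(F_l')^\top)=|\det(I-W_l)|^2$ and $\|W_l\|\le1/4$. Multiplying every $U_b$ by $e^{\ii\theta}$ preserves their joint law and replaces $W_l$ by $e^{\ii\theta}W_l$. For $|\zeta|<1$, the average of $\log|1-e^{\ii\theta}\zeta|$ over $\theta$ is zero. Applying this to the eigenvalues of $W_l$ shows that the conditional mean of $f$ is zero.

\emph{Step 4: concentration.} By \eqref{toep} and the disjointness of supports, an increment $(\dot U_b)$ changes $F_l$ by a matrix $\dot F_l$ with
\[
\|\dot F_l\|_\rF^2\le\frac{CT\epsilon}B\sum_b\|\dot U_b\|_\rF^2 .
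\]
On the convex set in \eqref{Fbounds}, the corresponding derivative of $f$ has modulus
\[
\Big|n\sum_l\operatorname{tr}\big\{(I-F_l(F_l')^\top)^{-1}\dot F_l(F_l')^\top\big\}\Big|\le\frac{4n}3\sum_l\|\dot F_l\|_\rF\|F_l'\|_\rF .
\]
So $f$ is $\Lambda$-Lipschitz with $\Lambda^2\le CN^2\epsilon^2d/(JB)$. By R3 with $m=d/2$, the conditional expectation of $e^f$ is at most $\exp\{CN^2\epsilon^2/(JB)\}$. Averaging over $(U'_b)$ and using \eqref{triangle} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}, part 2}]
Write $\lambda=\lambda_*(\log p)\le1$ and $d=2\lfloor s/6\rfloor$, so that $s/6\le d\le s/3$. The constant $c_0$ below is chosen sufficiently small.

Two elementary facts are used to check A1 and A2. First, if $m\ge1$ and $\sup\|F^{(a)}\|\le\eta m^a$ for $0\le a\le\lceil\gamma\rceil$, then $\|F\|_{(\gamma)}\le C\eta m^\gamma$. Second, the H\"older norm is submultiplicative up to a constant. Let $F_0$ be a constant Hermitian matrix with eigenvalues in $[1/2,2]$. If $\|F-F_0\|_{(\gamma)}$ is small, a Neumann series then gives $\|F^{-1}-F_0^{-1}\|_{(\gamma)}\le C\|F-F_0\|_{(\gamma)}$.

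We also need a packing. Among the first $p-2d$ coordinates, take $d$ disjoint groups of size $g=\lfloor p/d\rfloor-2$. Since $6\le s\le\sqrt p$, we have $g\ge\max\{16,2\sqrt p\}$. Consider the $g^d$ sets with one element in each group. At most $2^dg^{d/2}$ of them differ from a given one in at most $d/2$ groups. Greedy selection gives a family $\mathcal F$ with
\[
|A\triangle A'|>d\ \text{ for distinct }A,A'\in\mathcal F,\qquad|\mathcal F|\ge(g/4)^{d/2}.
\]
In particular, $|\mathcal F|\ge4$ and $\log|\mathcal F|\ge cs\log p$. Suppose that laws $P_A$, $A\in\mathcal F$, and a law $P_0$ satisfy
\begin{equation}\label{fano}
\max_{A\in\mathcal F}\KL(P_A\|P_0)\le\tfrac14\log|\mathcal F| .
\end{equation}
By Fano's inequality, every rule for identifying $A$ then has average error probability at least $1/4$. Let $E_A$ be the diagonal matrix with ones on $A$ and zeros elsewhere. We distinguish four cases.

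\emph{Case 1: $\lambda=(\log p/N)^{\beta/(2\beta+1)}$.} Take $J=\lambda^{-1/\beta}$ and $\epsilon=c_0\lambda$. For $A\in\mathcal F$, let $S_1=I$ and $S_2^{-1}=I+\epsilon\psi E_A$. These pairs belong to $\mathcal P$, because $\epsilon J^\alpha\le\epsilon J^\beta=c_0$. By \eqref{kl}, their divergence from standard white noise is at most
\[
CNd\epsilon^2/J=Cc_0^2d\log p,
\]
so \eqref{fano} holds. The matrices $D(\omega_0)$ are at Frobenius distance more than $\epsilon\sqrt d$ from one another. An estimator with error below $\epsilon\sqrt d/2$ identifies $A$, which proves the claim.

\emph{Case 2: $\lambda=T^{-\beta}$.} Choose $u\in\{T,2T\}$ with $|\cos2\pi u\omega_0|\ge1/2$, which is possible by the double-angle formula. Fix $A\in\mathcal F$, and let $S_1=I$ and $S_2=I+c_0\lambda\cos(2\pi u\omega)E_A$. This pair belongs to $\mathcal P$, and $\|D(\omega_0)\|_\rF\ge c_0\lambda\sqrt d/4$. At all lags of modulus less than $T$, its autocovariances equal those of the pair $(I,I)$, for which $D=0$. The two training samples have the same law. Under one of the two pairs, every estimator therefore has error at least $c_0\lambda\sqrt d/8$ with probability at least $1/2$.

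\emph{Case 3: $\lambda=T^{-2\alpha}$.} Let $\eta=c_0T^{-\alpha}$, and let $\rho_l\in(0,2\eta]$ solve $\rho_l=\eta(v_l-\rho_l^2)$. On each of $d$ disjoint pairs of coordinates, take
\[
S_l=\begin{pmatrix}1&\rho_le^{-2\pi\ii T\omega}\\\rho_le^{2\pi\ii T\omega}&v_l\end{pmatrix},\qquad
S_l^{-1}=\begin{pmatrix}1+\eta\rho_l&-\eta e^{-2\pi\ii T\omega}\\-\eta e^{2\pi\ii T\omega}&(v_l-\rho_l^2)^{-1}\end{pmatrix}.
\]
Let the pairs be independent, and let the other coordinates be independent standard white noise. Then A1 holds. The matrix $D$ is constant and diagonal, with $2d\le s$ nonzero entries, so A2 holds as well. The first diagonal entry of each block of $D$ is
\[
\eta(\rho_2-\rho_1)=\eta^2(1+\rho_1^2-\rho_2^2)\ge\eta^2/2=c_0^2\lambda/2 .
\]
Replacing each block of $S_l$ by $\diag(1,v_l)$ gives another member of $\mathcal P$, in which these $d$ entries vanish. The law of the training sample is unchanged, and we conclude as in Case 2.

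\emph{Case 4: the third term of \eqref{rate} is strictly the largest.} Now
\begin{equation}\label{third}
N^2\lambda^{2+1/\beta+1/(2\alpha)}=s\log p .
\end{equation}
We must have $2\alpha\le\beta$. Otherwise \eqref{third} and $s\lambda^2\le1$ would give
\[
\lambda^{4+2/\beta}\le s\lambda^2\log p/N^2\le(\log p/N)^2,
\]
and the first term of \eqref{rate} would be at least $\lambda$. Take
\[
J=\lambda^{-1/\beta},\qquad B=\lceil\lambda^{-1/(2\alpha)}\rceil,\qquad\epsilon=c_0\lambda .
\]
Then $J\le B$. Also $B\le T\le N$, because $\lambda\ge T^{-2\alpha}$.

For $A\in\mathcal F$, place the model \eqref{hidden} on the coordinates in $A$ and the last $2d$ coordinates. Let the others be independent standard white noise. For every choice of the unitary matrices,
\[
\|G\|_{(\alpha)}\le C\sqrt\epsilon\,B^\alpha\le C\sqrt{c_0},\qquad\|\epsilon\psi^2\|_{(\alpha)}+\|\epsilon\psi^2\|_{(\beta)}\le C\epsilon J^\beta=Cc_0 .
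\]
Together with \eqref{hiddenD} and $3d\le s$, this shows that all these pairs belong to $\mathcal P$.

Let $P_A$ be the mixture over the unitary matrices. Let $P_0$ be the law of white noise with variance $v_l$ on the last $2d$ coordinates and variance one elsewhere. This law does not depend on $A$. By \eqref{third},
\[
\frac{N^2\lambda^2}{JB}\le s\log p,\qquad\frac{N\lambda^4}J=\frac{N^2\lambda^2}{JB}\cdot\frac{\lambda^2B}N\le s\lambda^2\log p\le\log p .
\]
Lemma \ref{mixture} gives $\KL(P_A\|P_0)\le Cc_0^2s\log p$, so \eqref{fano} holds. The matrix $D(\omega_0)$ depends only on $A$, and its values are at distance more than $\epsilon\sqrt d$ from one another. Under some $P_A$, the error of a given estimator is thus at least $\epsilon\sqrt d/2$ with probability at least $1/4$. The same holds for at least one component of that mixture, and this component belongs to $\mathcal P$.
\end{proof}

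\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
On the event of Theorem \ref{thm1}, we have $\big|\|\hat D(\omega)\|_\rF-\|D(\omega)\|_\rF\big|\le\varepsilon$ for all $\omega\in\Omega_T$. By \eqref{screen}, every frequency with $\|D(\omega)\|_\rF>2\varepsilon$ is selected, and no frequency with $D(\omega)=0$ is selected.
\end{proof}

\end{document}
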